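\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}

\title{The Minimax Exponent of Zero-th Order Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression is the standard example of a highly-smooth convex problem. We study it with zero-th order information: each example is revealed only through its loss at one point chosen by the algorithm. With $N$ examples in dimension $d$, Bach and Perchet obtained the rate $\sqrt{d^2/N}$, while gradients give $d/N$ without any strong convexity (both up to logarithms). We show that the optimal rate lies strictly between the two. For margins bounded by $B$ and every fixed $d\ge2$, the minimax optimization error and the minimax average regret are both
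\[
N^{-\frac12-\frac1\pi\arctan(\pi/B)+o(1)} .
\]
We also determine the dependence on the dimension for all $N\ge d^2$, where three regimes appear. For a general smooth monotone loss, the exponent is set by the largest angle under which a complex singularity of the loss sees the interval of margins. In particular, infinite differentiability alone gives no polynomial improvement on $N^{-1/2}$, and analyticity is not enough to reach $N^{-1}$.
\end{abstract}

\section{Introduction}

High-order smoothness speeds up convex optimization from noisy function values. \citet{BP16} proved the rate $(d^2/N)^{(\beta-1)/(2\beta)}$ for convex functions that are smooth of order $\beta$, in stochastic optimization and in an online setting where the query may differ from the prediction. Their leading example is logistic regression with sampling noise, in which a query returns the loss of one fresh example. There $\beta$ can be taken arbitrarily large, and the rate becomes $\sqrt{d^2/N}$ up to logarithms.

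With gradients, the same problem has rate $d/N$ up to a logarithm, for every fixed radius and with no assumption on the covariance of the data \citep{HAK07}. The reason is that the Hessians at different points are comparable, which is also what self-concordance expresses \citep{Bach10,BM13}. Bach and Perchet asked whether self-concordance can be combined with their use of high-order derivatives. This paper determines how much any algorithm can gain on their example. The gain is polynomial in $N$, but so is the remaining gap to first-order methods.

Let $K$ be the Euclidean unit ball of $\rb^d$ and let $\ell:\rb\to\rb$ be a known loss. Examples $a_1,\dots,a_N\in K$ define the functions $f_n(x)=\ell(a_n^\top x)$. In round $n$, a possibly randomized algorithm outputs $x_{n-1}\in K$, chooses a query $y_n\in\rb^d$, and observes only the number $f_n(y_n)$. We use two criteria from \citet{BP16}.
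\begin{itemize}
\item \emph{Stochastic optimization}: the $a_n$ are i.i.d.\ from an unknown law $P$ on $K$, and $f(x)=\E\,\ell(a^\top x)$. The minimax error of a final point $x_N\in K$ is
\[
\Err(d,N)=\inf_{\text{algorithms}}\ \sup_P\ \Big[\E f(x_N)-\min_K f\Big].
\]
\item \emph{Online optimization}: the sequence is arbitrary and fixed in advance. The minimax average regret is
\[
\Reg(d,N)=\inf_{\text{algorithms}}\ \sup_{a_1,\dots,a_N}\ \Big[\E\,\frac1N\sum_{n=1}^Nf_n(x_{n-1})-\min_{x\in K}\frac1N\sum_{n=1}^Nf_n(x)\Big].
\]
\end{itemize}
Averaging the iterates shows that $\Err\le\Reg$. We therefore prove upper bounds for $\Reg$ and lower bounds for $\Err$. We assume throughout that $d\ge2$, since in dimension one a loss value reveals the example, and that $N\ge d^2$, which is the range where the bound $\sqrt{d^2/N}$ is non-trivial. Figure~\ref{fig} lists the resulting rates.

\begin{figure}[t]
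\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{r|c|c|c|}
& $d^2\le N\le d^3$ & $d^3\le N\le d^{2+2\pi/\alpha}$ & $N\ge d^{2+2\pi/\alpha}$\\ \hline
Upper bound of \citet{BP16} & $\sqrt{d^2/N}$ & $\sqrt{d^2/N}$ & $\sqrt{d^2/N}$\\
Minimax rate (this paper) & $\sqrt{d/N}$ & $\frac1d\big(\frac{d^3}{N}\big)^{\frac{\pi}{2\pi-\alpha}}$ & $\big(\frac{d^2}{N}\big)^{\frac{\pi+\alpha}{2\pi}}$\\
The same for $B=\pi$ & $\sqrt{d/N}$ & $d/N^{2/3}$ & $(d^2/N)^{3/4}$\\
Upper bound with gradients & $d/N$ & $d/N$ & $d/N$
\end{tabular}
\end{center}
\caption{Rates for stochastic and online logistic regression with margins bounded by $B$, where $\alpha=2\arctan(\pi/B)$. Factors $N^{o(1)}$ and constants depending on $B$ are omitted.}
\label{fig}
\end{figure}

\subsection{Smoothness assumption}

We assume that $\ell$ is convex, strictly monotone and infinitely differentiable, that $\mu=\min_{[-1,1]}\ell''$ is positive, and that $\ell$ is analytic near the two points $\pm1$. The functions $f_n$ and $f$ need not be strongly convex. Since $\ell$ is invertible, observing $f_n(y)$ is the same as observing the margin $a_n^\top y$.

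Finite orders of smoothness do not distinguish between such losses, so we need a finer scale. For $0<\alpha\le\pi$, define the lens
\[
\Lambda_\alpha=\{\tanh(\zeta/2):\ \zeta\in\mathbb C,\ |\im\zeta|<\alpha\}.
\]
It is the set of points from which the segment $[-1,1]$ is seen under an angle larger than $\pi-\alpha$. For $\alpha<\pi$ it is bounded by the two circular arcs that join $-1$ to $1$ through $\pm i\tan(\alpha/2)$. The set $\Lambda_\pi$ is the plane slit along $(-\infty,-1]$ and $[1,\infty)$. The \emph{angle of analyticity} of $\ell$ is
\[
\alpha(\ell)=\sup\big\{\alpha\in(0,\pi]:\ \ell|_{(-1,1)}\text{ extends holomorphically to }\Lambda_\alpha\big\},
\]
with $\alpha(\ell)=0$ if there is no such extension. From now on $\alpha=\alpha(\ell)$. Our rates are expressed through
\begin{equation}\label{eq:psi}
\psi_\alpha(d,N)=\min\bigg\{\sqrt{\frac dN},\ \ \frac1d\Big(\frac{d^3}N\Big)^{\frac{\pi}{2\pi-\alpha}},\ \ \Big(\frac{d^2}N\Big)^{\frac{\pi+\alpha}{2\pi}}\bigg\}.
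\end{equation}
We write $L=\log(eN)$. The letters $c,C$ denote positive constants. They may depend on $\ell$ and on parameters that are declared fixed, but never on $d$, $N$ or the other parameters.

\paragraph{Special case: logistic regression.}
Take features of norm at most $R$ and predictors of norm at most $D$, and absorb the label into the feature vector. After rescaling, $\ell(s)=\log(1+e^{-Bs})$ with $B=RD$. This function is holomorphic off $\{iy:y\in\rb,\ |y|\ge\pi/B\}$ and singular at $\pm i\pi/B$. Hence
\[
\alpha=2\arctan(\pi/B).
\]
By comparison, the exponential loss is entire and has $\alpha=\pi$. A loss that fails to be analytic at some point of $(-1,1)$ has $\alpha=0$.

\subsection{Related work}

For strongly convex $\beta$-smooth functions, the kernel method of \citet{PT90} and \citet{BP16} has rate $(d^2/N)^{(\beta-1)/\beta}$ divided by the strong convexity constant \citep{APT20,ACPT24}. Lower bounds with the sharp power of $d$ were proved recently by \citet{Zhang26} and \citet{Loginov26}. For lower bounds on convex classes, see \citet{Shamir13}, \citet{RH26} and \citet{Loginov26}. These lower bounds add Gaussian noise to functions built for the purpose. They do not apply to a prescribed loss whose only noise comes from sampling, and our upper bounds go below the barrier $N^{-1/2}$ that they establish for convex functions. The strongly convex upper bounds do not settle our problem either: in fixed dimension, our hard instances have curvature about $N^{-1/2}$.

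\citet{HKL14} proved that logistic regression has slow rates even with full information, for $N$ up to an exponential in $B$. Our obstruction is of a different kind. It is caused by the feedback, and it persists for fixed $B$ as $N\to\infty$. In the bandit setting, where the loss is paid at the query, \citet{Suggala24} obtain average regret $\tilde O(d^{2.5}/\sqrt N)$ for logistic regression. Our algorithm shares its outline with theirs and with that of \citet{LG23}: it is an online Newton step \citep{HAK07} whose metric is a sum of one-point Hessian estimates. The new part is the gradient estimate.

Learning from a few coordinates of each example was studied by \citet{CSS11}, \citet{HK12} and \citet{BHK16}. Here the algorithm sees one arbitrary linear form, so it samples from the Radon transform of $P$. Our lower bound rests on the instability of the exterior Radon problem, in which the lines meeting a convex set are unavailable \citep[see][]{Natterer86}. Continuously varying exponents that come from complex analysis are familiar in analytic continuation \citep{Trefethen20} and in population recovery \citep{PSW17}.

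\section{Smoothing and Hiding Lemmas}

The upper and lower bounds each rest on a scalar lemma. Both lemmas use Fourier analysis in the variable $\zeta$, where $s=\tanh(\zeta/2)$ is the margin, and both are proved in Appendix~\ref{app:lemmas}.

\paragraph{A derivative estimate with multiplicative noise.}
Let $s=a^\top x$ be the current margin and $v=a^\top w$ the margin of a search direction. Querying $x+\tau w$ reveals $s+\tau v$, and we want to estimate the directional derivative $\ell'(s)v$. Fast first-order rates use the fact that this quantity is small when $v$ is small. The variance of a kernel estimate does not vanish with $v$.

An estimate does vanish at $v=0$ if it ignores all observations in $[-1,1]$. We build an unbiased estimate of this type for functions that are bounded and holomorphic on a slit plane. It is a Poisson-integral version of the complex-step derivative \citep{ST98}, and it needs only real queries. We apply it to the frequencies of $\ell$ below a cutoff $\Omega$, and apply the usual kernel estimate to the remainder.

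\begin{lemma}[Smoothing]\label{lem:smooth}
Fix an integer $\beta\ge2$ and, if $\alpha>0$, a number $\alpha'\in(0,\alpha)$. Let $\delta>0$ and $\Omega\ge0$, with $\Omega=0$ if $\alpha=0$. Put
\[
(\eta,M)=\big(e^{-\alpha'\Omega},\,e^{(\pi-\alpha')\Omega}\big)\ \text{ if }\Omega>0,\qquad(\eta,M)=(1,0)\ \text{ if }\Omega=0 .
\]
There is a random pair, consisting of a number $\tau$ and a function $h:\rb\to\rb$, such that for all $s,v\in[-1,1]$ the variable $Z=h(s+\tau v)$ satisfies
\[
|\E Z-\ell'(s)v|\le C\eta\,\delta^{j-1}|v|^j\quad(2\le j\le\beta),\qquad
\E Z^2\le CM^2v^2\log^2\frac e{|v|}+C\frac{\eta^2}{\delta^2}.
\]
\end{lemma}

\paragraph{An oscillation that projections hide.}
The next lemma goes in the opposite direction. It gives a perturbation of frequency $\Omega$ of a planar distribution, whose projections are damped by almost $e^{-\pi\Omega}$ outside $[-1,1]$, uniformly in the slope.

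\begin{lemma}[Hiding]\label{lem:hide}
Fix $\omega\in(0,\pi)$. Let $\zeta\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,2)$ be independent, and let $\tau,b\in\rb$ and $\Omega\ge0$. Let $U_\tau$ be the density of $X=\tanh(\zeta/2)+\tau e^\xi$, and put
\[
V_\tau(t)=U_\tau(t)\,\E\big[\cos(\Omega\zeta-b)\,e^{-\xi^2/4}\,\big|\,X=t\big].
\]
Then $|V_\tau|\le U_\tau\le C$ on $\rb$, and $|V_\tau(t)|\le Ce^{-\omega\Omega}U_\tau(t)$ for $|t|>1$.
\end{lemma}

\section{Online Optimization}

The algorithm has parameters $\lambda,\delta,\Omega$ and starts from $x_0=0$ and $A_0=\lambda I$. In round $n$ it draws $u_n$ uniformly on the sphere of radius $\sqrt d$, sets $w_n=A_{n-1}^{-1/2}u_n$, and tosses a fair coin.
\begin{itemize}
\item On heads, it draws $(\tau,h)$ from Lemma~\ref{lem:smooth}, queries $y_n=x_{n-1}+\tau w_n$, and sets
\[
g_n=2h(a_n^\top y_n)\,A_{n-1}^{1/2}u_n,\qquad H_n=0 .
\]
\item On tails, it queries $y_n=w_n$ and sets
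\[
g_n=0,\qquad H_n=(a_n^\top y_n)^2A_{n-1}^{1/2}\Big(\frac{d+2}du_nu_n^\top-I\Big)A_{n-1}^{1/2}.
\]
\end{itemize}
With $\|x\|_A^2=x^\top Ax$, the update is
\begin{equation}\label{eq:alg}
x_n=\arg\min_{x\in K}\Big\{g_n^\top x+\frac\mu4\|x-x_{n-1}\|^2_{A_{n-1}}\Big\},\qquad A_n=A_{n-1}+H_n .
\end{equation}
If $A_n\succeq\frac\lambda2I$ ever fails, all later updates are skipped. The \emph{frozen} version takes $\Omega=0$ and replaces every $H_n$ by $0$. The following result is proved in Appendix~\ref{app:upper}.

\begin{proposition}[Upper bound]\label{prop:upper}
There is a numerical constant $C_0$ such that, if $\lambda\ge C_0d^2L^2$, then for every sequence of examples and every $x\in K$,
\begin{equation}\label{eq:regret}
\E\sum_{n=1}^N\big[f_n(x_{n-1})-f_n(x)\big]\le C\bigg[\lambda+d^2L^3M^2+\frac{\eta^2dN}{\delta^2}+\eta^2\min\Big\{dL\delta^2,\ N\Big(\frac{2\delta^2}\lambda\Big)^{\beta-1}\Big\}\bigg].
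\end{equation}
For the frozen version, the bound with the second term of the minimum holds for all $\lambda\ge2d$. Consequently, for every fixed $\varepsilon>0$,
\[
\Reg(d,N)\le CN^\varepsilon\psi_\alpha(d,N).
\]
\end{proposition}

\begin{itemize}
\item \textbf{Role of the cutoff.} With $\delta^2=\sqrt N$, the bound is $d^2M^2+\eta^2d\sqrt N$ up to logarithms. The low frequencies cost a logarithmic regret multiplied by $M^2$. The high frequencies cost the usual one-point regret multiplied by $\eta^2$.
\item \textbf{Feasible queries.} The margin is linear in the query. Every $y_n$ can thus be rescaled into $K$ with no loss of information.
\end{itemize}

\section{Stochastic Optimization}\label{sec:lower}

The hard distributions mix two populations. Put $m=d-1$, write $a=(a^{(1)},a')\in\rb\times\rb^m$, and let $\theta\in\{\pm m^{-1/2}\}^m$ be an unknown unit vector. Given $0<q\le p$, $\nu>0$, a frequency $\Omega$ and a phase $b$, define a law $Q_\theta$ as follows.
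\begin{itemize}
\item \emph{Frequent examples.} With probability $1-p$, $a'=0$ and $a^{(1)}$ has a density that is bounded below on $[-1,1]$.
\item \emph{Rare examples.} With probability $p$, $a=\big(\tanh(\zeta/2),\ \nu e^\xi g/\sqrt m\big)$, where $(\zeta,\xi,g)$ has density
\begin{equation}\label{eq:tilt}
1+\frac q{2p}\cos(\Omega\zeta-b)\,e^{-\xi^2/4}\sin(\theta^\top g)
\end{equation}
with respect to $\mathcal N(0,1)\otimes\mathcal N(0,2)\otimes\mathcal N(0,I_m)$.
\end{itemize}
Normalize a query so that its first coordinate is $1$. If the margin of a rare example falls in $[-1,1]$, it is masked by the frequent examples. If it falls outside, Lemma~\ref{lem:hide} damps its dependence on $\theta$ by about $e^{-\pi\Omega}$. The effect of $\theta$ on the gradient of $f$ at $(\rho,0)$, on the other hand, is proportional to
\[
I_\rho(\Omega)=\E\big[e^{i\Omega\zeta}\,\ell'\big(\rho\tanh(\zeta/2)\big)\big],\qquad\zeta\sim\mathcal N(0,1).
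\]
For $\rho$ near $1$, this coefficient decays only like $e^{-\alpha\Omega}$. The difference between $\alpha$ and $\pi$ produces the lower bound, whose proof is in Appendix~\ref{app:lower}.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $\rho\in(0,1)$, $\omega\in(0,\pi)$, $\varepsilon>0$ and $c_0>0$. For every $\Omega\ge0$ such that $\eta=|I_\rho(\Omega)|$ is at least $c_0/N$,
\[
\Err(d,N)\ge cN^{-\varepsilon}\min\bigg\{\eta^2e^{2\omega\Omega}\frac{d^2}N,\ \ \eta\sqrt{\frac dN},\ \ \eta^2\frac d{\sqrt N}\bigg\}.
\]
\end{proposition}

\begin{itemize}
\item \textbf{Arbitrary queries.} The queries may be adaptive and of any size.
\item \textbf{Other feedback.} The proof uses only that the feedback is a function of $a_n^\top y_n$. The bound therefore also holds if the examples are evaluated with another loss, or if independent noise is added.
\end{itemize}

\section{Matching Upper and Lower Bounds}

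The two bounds meet at the same frequency $\Omega$. This gives our main results, proved in Appendix~\ref{app:match}.

\begin{proposition}[Logistic regression]\label{prop:logistic}
Let $\ell(s)=\log(1+e^{-Bs})$ with $B>0$, and $\alpha=2\arctan(\pi/B)$. For every $\varepsilon>0$ there are $c,C>0$, depending only on $B$ and $\varepsilon$, such that for all $d\ge2$ and $N\ge d^2$,
\[
cN^{-\varepsilon}\psi_\alpha(d,N)\le\Err(d,N)\le\Reg(d,N)\le CN^\varepsilon\psi_\alpha(d,N).
\]
In particular, for fixed $d$, both quantities equal $N^{-\frac12-\frac1\pi\arctan(\pi/B)+o(1)}$.
\end{proposition}

\begin{proposition}[General losses]\label{prop:general}
For every loss satisfying the assumptions of Section~1.1 and every $d\ge2$,
\[
\limsup_{N\to\infty}\frac{\log\Err(d,N)}{\log N}=\limsup_{N\to\infty}\frac{\log\Reg(d,N)}{\log N}=-\frac12-\frac{\alpha(\ell)}{2\pi}.
\]
\end{proposition}

\begin{itemize}
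\item \textbf{How far the known rate can be improved.} On logistic regression, the exponent $1/2$ of \citet{BP16} can be raised by exactly $\frac1\pi\arctan(\pi/B)$, which is less than $1/B$. Thus $1/2$ is the best exponent that holds for every radius, even with constants depending arbitrarily on $B$ and $d$.
\item \textbf{Separation from gradients.} The minimax cumulative regret is $N^{\frac1\pi\arctan(B/\pi)+o(1)}$, against $O(\log N)$ with gradients. The gap is polynomial for every $B>0$, already in dimension two.
\item \textbf{Misspecification is essential.} Suppose that $a=Yz$, where $z\in K$, $Y\in\{\pm1\}$, and $\PP(Y=1\mid z)=(1+e^{-Bz^\top x_*})^{-1}$ for some $x_*\in K$. As is well known from boosting \citep{FHT00}, the risk of the loss $e^{-Bs/2}$ then has zero gradient at $x_*$, like the logistic risk. On $K$, both excess risks are within constant factors of $\E(a^\top(x-x_*))^2$. The algorithm observes margins, so it can be run with the exponential loss, for which $\alpha=\pi$. Proposition~\ref{prop:upper} then gives a logistic error of at most $CN^\varepsilon d^2/N$.
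\end{itemize}

\section{Conclusion}

With one loss value per example, the minimax rate of linear prediction is governed by the angle of analyticity of the loss. For logistic regression this yields explicit exponents in both $d$ and $N$, and they are the same in the stochastic and online settings.

Several questions remain. (a) Our bounds match only up to $N^{o(1)}$, and we have not tracked the constants in $B$, which are at least exponential in the upper bound. The regime where $B$ grows with $N$ is not covered. (b) The upper bound assumes that the sequence is fixed in advance and that sampling is the only source of noise. (c) The multiclass logistic loss cannot be inverted from one value, so it would need a different estimate.

\appendix

\section{Proof of technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\paragraph{Splitting the loss.}
We first find $\rho>1$, independent of $\Omega>0$, and functions $F_1,F_2$ with $\ell=F_1+F_2$ near $[-1,1]$, such that
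\begin{itemize}
\item[(i)] $F_1$ is holomorphic and bounded by $CM$ on $\rho\Lambda_\pi$, is real on $(-\rho,\rho)$, and extends continuously from the upper half-plane to $\rb\setminus\{\pm\rho\}$;
\item[(ii)] $F_2$ is smooth on $\rb$, and $\|F_2^{(j)}\|_\infty\le C\eta$ for $0\le j\le\beta$.
\end{itemize}
If $\Omega=0$, take $\rho=2$, $F_1=0$, and let $F_2$ be $\ell$ times a smooth cutoff.

If $\Omega>0$, fix $\alpha''\in(\alpha',\alpha)$. The loss is holomorphic on the union of $\Lambda_\alpha$ and two small discs around $\pm1$. This open set contains the compact set $\overline{\Lambda_{\alpha''}}$, and hence contains $\rho\overline{\Lambda_{\alpha''}}$ for some $\rho>1$. Thus $\Phi(\zeta)=\ell(\rho\tanh(\zeta/2))$ is bounded and holomorphic on $|\im\zeta|\le\alpha''$. Let $S(t)=e^{-t^2}\sin(t/2)/(\pi t)$, and define the entire functions
\[
\Phi_j(\zeta)=\int_\rb\Phi(t)\,e^{ij(\zeta-t)}S(\zeta-t)\,dt,\qquad j\in\mathbb Z .
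\]
We have $2\pi S(0)=1$, and $S$ vanishes at the other multiples of $2\pi$. Poisson summation applied to $t\mapsto\Phi(\zeta-t)S(t)$ therefore gives $\sum_j\Phi_j=\Phi$ on $\rb$. The integrals $\int|S(t+iy)|\,dt$ are bounded for $|y|\le2\pi$, so moving the contour to $\im t=-\alpha''\sign(j)$ gives
\[
|\Phi_j(\zeta)|\le Ce^{-|j|(\alpha''-|\im\zeta|)}\qquad\text{for }|\im\zeta|\le\pi .
\]
Set $F_1(s)=\sum_{|j|<\Omega}\Phi_j\big(\log\frac{\rho+s}{\rho-s}\big)$. The logarithm maps $\rho\Lambda_\pi$ onto the strip $|\im\zeta|<\pi$, and $\Phi_{-j}=\overline{\Phi_j}$ on $\rb$. Summing a geometric series gives (i).

The tail $\sum_{|j|\ge\Omega}\Phi_j$ is bounded by $Ce^{-\alpha'\Omega}$ on $|\im\zeta|\le\alpha''-\alpha'$. By Cauchy's estimates, $\ell-F_1$ and its first $\beta$ derivatives are at most $C\eta$ on any fixed compact subset of $(-\rho,\rho)$. We obtain $F_2$ by multiplying $\ell-F_1$ by a fixed smooth cutoff that equals $1$ near $[-1,1]$ and has compact support in $(-\rho,\rho)$.

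\paragraph{Estimating $F_1'(s)v$.}
Let $h_0(t)=\im F_1(t+i0)$. It is bounded by $CM$ and vanishes on $(-\rho,\rho)$. The bounded harmonic function $\im F_1$ is the Poisson integral of $h_0$:
\[
\im F_1(s+iy)=\frac1\pi\int_\rb\frac{y\,h_0(t)}{(t-s)^2+y^2}\,dt .
\]
Dividing by $y$ and letting $y\downarrow0$ gives $F_1'(s)=\frac1\pi\int h_0(t)(t-s)^{-2}dt$ for $|s|\le1$.

Put $\tau_0=\rho-1$. Draw $\tau$ with density $p(\tau)=\big(2|\tau|\log^2(e|\tau|/\tau_0)\big)^{-1}$ on $|\tau|\ge\tau_0$, and let
\[
Z_1=\frac{\sign(\tau t)\,h_0(t)}{\pi\tau^2p(\tau)},\qquad t=s+\tau v .
\]
If $v=0$, then $Z_1=0$. Suppose $v\ne0$. Whenever $h_0(t)\ne0$ we have $|t|\ge\rho$. It follows that $\sign(\tau t)=\sign(v)$ and that $|\tau|\ge\tau_0/|v|\ge\tau_0$. Changing variables from $\tau$ to $t$,
\[
\E Z_1=\frac{\sign(v)}\pi\int_\rb\frac{h_0(s+\tau v)}{\tau^2}\,d\tau=\frac v\pi\int_\rb\frac{h_0(t)}{(t-s)^2}\,dt=F_1'(s)v .
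\]
For the second moment,
\[
\E Z_1^2\le CM^2\int_{\tau_0/|v|}^\infty\frac{\log^2(e\tau/\tau_0)}{\tau^3}\,d\tau\le CM^2v^2\log^2\frac e{|v|}.
\]

\paragraph{Estimating $F_2'(s)v$.}
We use the kernel of \citet{PT90} and \citet{BP16}. Let $r$ be uniform on $[-1,1]$. Let $k$ be the polynomial of degree at most $\beta$ such that $\E[k(r)P(r)]=P'(0)$ for all polynomials $P$ of degree at most $\beta$. Take $\tau=\delta r$ and $Z_2=k(r)F_2(s+\tau v)/\delta$. By (ii), $\E Z_2^2\le C\eta^2/\delta^2$. Taylor's formula with remainder of order $j$ gives $|\E Z_2-F_2'(s)v|\le C\eta\delta^{j-1}|v|^j$ for $2\le j\le\beta$.

The lemma follows by taking $Z=2Z_1$ or $Z=2Z_2$, each with probability $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

Let $\phi_1$ and $\phi_2$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,2)$. The density of $\tanh(\zeta/2)$ takes the values $2\cosh^2(\zeta/2)\phi_1(\zeta)$, which are bounded. Adding an independent variable preserves this bound, so $U_\tau\le C$. The inequality $|V_\tau|\le U_\tau$ is immediate.

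Let $|t|>1$. If $\tau t\le0$, both functions vanish at $t$. Otherwise, by changing the signs of $\zeta,\tau,b,t$, we may assume that $t>1$ and $\tau>0$. Put
\[
D(\zeta)=t-\tanh(\zeta/2)=\frac{(t-1)e^\zeta+(t+1)}{e^\zeta+1}.
\]
The relation $X=t$ means $\xi=\log(D(\zeta)/\tau)$. Since $e^{-\xi^2/4}\phi_2(\xi)=\phi_1(\xi)/\sqrt2$, we get
\[
U_\tau(t)=\int_\rb\phi_1(\zeta)\frac{\phi_2(\log(D(\zeta)/\tau))}{D(\zeta)}\,d\zeta,\qquad
V_\tau(t)=\re\,\frac{e^{-ib}}{\sqrt2}\int_\rb e^{i\Omega\zeta}\phi_1(\zeta)\frac{\phi_1(\log(D(\zeta)/\tau))}{D(\zeta)}\,d\zeta .
\]
For $A,A'>0$ and $|y|<\pi$, the number $Ae^{iy}+A'$ has argument between $0$ and $y$, and modulus between $(A+A')\cos(y/2)$ and $A+A'$. Apply this to the numerator and the denominator of $D$. It shows that $\log D$ is holomorphic on $|\im\zeta|<\pi$ and that, uniformly in $t>1$,
\[
|\log D(x+iy)-\log D(x)|\le\pi+\log\frac1{\cos(\omega/2)}\qquad(x\in\rb,\ 0\le y\le\omega).
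\]
For real $x,y$ and complex $z$, we have $|\phi_1(x+iy)|=e^{y^2/2}\phi_1(x)$ and $|\phi_1(x+z)|\le\sqrt2\,e^{|z|^2/2}\phi_2(x)$. Hence, for $0\le y\le\omega$, the modulus of the integrand of $V_\tau$ at $x+iy$ is at most $Ce^{-\Omega y}$ times the integrand of $U_\tau$ at $x$. The latter tends to zero as $|x|\to\infty$. We may thus move the contour to $\im\zeta=\omega$, which gives the claim. \qed

\subsection{Choice of the frequency}\label{app:freq}

Both bounds involve the three quantities
\[
T_0=e^{2(\pi-\alpha)\Omega}\frac{d^2}N,\qquad T_1=e^{-\alpha\Omega}\sqrt{\frac dN},\qquad T_2=e^{-2\alpha\Omega}\frac d{\sqrt N}.
\]
If $d^2\le N\le d^3$, put $\Omega_*=0$. At this frequency, $\min\{T_0,T_1,T_2\}=\sqrt{d/N}=\psi_\alpha(d,N)$. If $N>d^3$, put
\[
\Omega_*=\min\Big\{\frac{\log(N/d^3)}{2(2\pi-\alpha)},\ \frac{\log(N/d^2)}{4\pi}\Big\}.
\]
The two entries solve $T_0=T_1$ and $T_0=T_2$, and the values of $T_0$ there are the last two terms of \eqref{eq:psi}. As functions of $\Omega$, $T_0$ is non-decreasing and $T_1,T_2$ are non-increasing. Hence
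\begin{equation}\label{eq:balance}
T_0=\min\{T_1,T_2\}=\psi_\alpha(d,N)\qquad\text{at }\Omega=\Omega_*,\text{ for }N>d^3 .
\end{equation}
In all cases $\Omega_*\le(\log N)/(4\pi)$. Replacing $\alpha$ and $\pi$ in $T_0,T_1,T_2$ by close enough fixed numbers therefore changes their values at $\Omega_*$ by an arbitrarily small power of $N$.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Write $\E_n$ for the expectation given the first $n-1$ rounds, and put
\[
s_n=a_n^\top x_{n-1},\quad v_n=a_n^\top w_n,\quad\sigma_n^2=\E_nv_n^2=a_n^\top A_{n-1}^{-1}a_n,\quad\bar A_n=\lambda I+\sum_{k\le n}a_ka_k^\top .
\]
The matrices $\bar A_n$ are deterministic. Let $T$ be the first $n$ at which $\frac12\bar A_n\preceq A_n\preceq\frac32\bar A_n$ fails, with $T=N$ if there is none. The event $\{n\le T\}$ is determined by the first $n-1$ rounds. On this event $\sigma_n^2\le2/\lambda$, and so $v_n^2\le d\sigma_n^2\le1$. The determinant identity for rank-one updates gives
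\begin{equation}\label{eq:potential}
\sum_{n\le T}\sigma_n^2\le2\sum_{n\le N}a_n^\top\bar A_{n-1}^{-1}a_n\le4\log\det(\bar A_N/\lambda)\le4dL .
\end{equation}
We use two standard facts about $u$ uniform on the sphere of radius $\sqrt d$. For a unit vector $e$, each moment of $e^\top u$ is bounded independently of $d$, and $\E[(e^\top u)^2uu^\top]=\frac d{d+2}(I+2ee^\top)$. Taking the coin into account, the second fact gives $\E_nH_n=a_na_n^\top$.

\paragraph{The metric concentrates.}
The matrix Freedman inequality \citep{Tropp11} states the following. If $Y_k$ are symmetric $d\times d$ martingale differences with $\|Y_k\|\le R$ and $\|\sum_k\E_kY_k^2\|\le V$ almost surely, then
\[
\PP\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).
\]
Given $n$, we apply it to $Y_k=1_{k\le T}\,\bar A_n^{-1/2}(H_k-a_ka_k^\top)\bar A_n^{-1/2}$ for $k\le n$. Let
\[
J_k=v_k^2\Big(\frac{d+2}du_ku_k^\top-I\Big),\qquad W_k=A_{k-1}^{1/2}\bar A_n^{-1/2}.
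\]
For $k\le T$, the matrix $\bar A_n^{-1/2}H_k\bar A_n^{-1/2}$ is either $0$ or $W_k^\top J_kW_k$, and $\|W_k\|^2\le3/2$. We have $\|J_k\|\le(d+1)d\sigma_k^2$, so we can take $R=Cd^2/\lambda$. Moreover $J_k^2=v_k^4\big((d+2)u_ku_k^\top+I\big)$, so the Cauchy--Schwarz inequality gives $\|\E_kJ_k^2\|\le Cd\sigma_k^4$. Since $\E_kY_k^2\preceq\frac32W_k^\top(\E_kJ_k^2)W_k$, the bound \eqref{eq:potential} allows $V=Cd^2L/\lambda$. These constants are numerical.

If $T=n<N$, then $\|\sum_{k\le n}Y_k\|>1/2$. This has probability at most $2d\,e^{-cC_0L}$, which is at most $N^{-2}$ when $C_0$ is large. Thus $\PP(T<N)\le1/N$. The losses are bounded on $K$, so the rounds after $T$ contribute at most $C$ to the expected regret.

\paragraph{Bias and variance.}
Let $n\le T$. By Lemma~\ref{lem:smooth}, on heads and given $u_n$, the mean of $h(a_n^\top y_n)$ is $\ell'(s_n)v_n+e_n(v_n)$, where $|e_n(v)|\le C\eta\delta^{j-1}|v|^j$. By symmetry, $\E_n[A_{n-1}^{1/2}u_n\mid v_n]=v_na_n/\sigma_n^2$. Therefore
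\[
\E_ng_n=(\ell'(s_n)+b_n)a_n,\qquad b_n=\frac{\E_n[v_ne_n(v_n)]}{\sigma_n^2},\qquad b_n^2\le C\eta^2(\delta^2\sigma_n^2)^{j-1},
\]
with $b_n=0$ if $a_n=0$. The bias is parallel to $a_n$, which is the direction in which $f_n$ is curved. Using $j=2$ with \eqref{eq:potential}, and $j=\beta$ with $\sigma_n^2\le2/\lambda$, we obtain
\begin{equation}\label{eq:bias}
\sum_{n\le T}b_n^2\le C\eta^2\min\big\{dL\delta^2,\ N(2\delta^2/\lambda)^{\beta-1}\big\}.
\end{equation}
For $|v|\le1$ we have $v^2\log^2(e/|v|)\le L^2(v^2+N^{-2})$. Since $\|u_n\|^2=d$, Lemma~\ref{lem:smooth} and \eqref{eq:potential} give
\begin{equation}\label{eq:var}
\sum_{n\le T}\E_n\|g_n\|^2_{A_{n-1}^{-1}}\le Cd\sum_{n\le T}\Big[M^2L^2(\sigma_n^2+N^{-2})+\frac{\eta^2}{\delta^2}\Big]\le Cd^2L^3M^2+C\frac{\eta^2dN}{\delta^2}.
\end{equation}

\paragraph{Descent.}
Let $\Delta_n=x_n-x$ and $n\le T$. As $\ell''\ge\mu$ on $[-1,1]$,
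\[
f_n(x_{n-1})-f_n(x)\le\ell'(s_n)a_n^\top\Delta_{n-1}-\frac\mu2(a_n^\top\Delta_{n-1})^2\le\E_ng_n^\top\Delta_{n-1}+\frac{b_n^2}\mu-\frac\mu4(a_n^\top\Delta_{n-1})^2 .
\]
The optimality condition in \eqref{eq:alg} gives
\[
g_n^\top\Delta_{n-1}\le\frac\mu4\Big(\|\Delta_{n-1}\|^2_{A_{n-1}}-\|\Delta_n\|^2_{A_{n-1}}\Big)+\frac1\mu\|g_n\|^2_{A_{n-1}^{-1}} .
\]
In each round, either $H_n=0$ or $x_n=x_{n-1}$. Hence $\|\Delta_n\|^2_{A_{n-1}}=\|\Delta_n\|^2_{A_n}-\Delta_{n-1}^\top H_n\Delta_{n-1}$. The conditional mean of $\Delta_{n-1}^\top H_n\Delta_{n-1}$ is $(a_n^\top\Delta_{n-1})^2$, so this term cancels the curvature term above. The remaining norms telescope, and $A_T\succeq(1-v_T^2)A_{T-1}\succeq0$. We get
\[
\E\sum_{n\le T}\big[f_n(x_{n-1})-f_n(x)\big]\le\frac{\mu\lambda}4+\frac1\mu\,\E\sum_{n\le T}\Big(b_n^2+\|g_n\|^2_{A_{n-1}^{-1}}\Big).
\]
With \eqref{eq:bias} and \eqref{eq:var}, this proves \eqref{eq:regret}.

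For the frozen version, take $T=N$ and drop the curvature term. We still have $\sigma_n^2\le2/\lambda$ and $|v_n|\le1$. The bound \eqref{eq:potential} is not needed, because $M=0$ and we only use $j=\beta$.

\paragraph{Parameters.}
Fix $\beta$ with $1/(\beta-1)\le\varepsilon/2$. If $N\le d^3$ or $\alpha=0$, then $\psi_\alpha=\sqrt{d/N}$. The frozen version with $\delta^2=\sqrt{dN}$ and $\lambda=2\delta^2N^{1/(\beta-1)}$ has cumulative regret at most $CN^{\varepsilon/2}\sqrt{dN}$.

Otherwise, take $\Omega=\Omega_*>0$, so that $\eta\le1\le M$. We use the better of two choices.
\begin{itemize}
\item With $\delta^2=\eta\sqrt{dN}$ and $\lambda=C_0d^2L^2+2\delta^2N^{1/(\beta-1)}$, the bound \eqref{eq:regret} is at most $C\big(d^2L^3M^2+N^{\varepsilon/2}\eta\sqrt{dN}\big)$.
\item With $\delta^2=\sqrt N$ and $\lambda=C_0d^2L^2$, it is at most $C\big(d^2L^3M^2+L\eta^2d\sqrt N\big)$.
\end{itemize}
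For $\alpha'$ close enough to $\alpha$, the average regret is thus at most $CN^\varepsilon(T_0+\min\{T_1,T_2\})$. We conclude by \eqref{eq:balance}. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Completing the construction.}
In the laws $Q_\theta$ of Section~\ref{sec:lower}, take
\[
q=c_1\frac d{\sqrt N},\qquad p=\max\{q,\ p_0e^{-2\omega\Omega}\},\qquad\nu=c_2N^{-\varepsilon},
\]
and choose $b$ so that $e^{-ib}I_\rho(\Omega)=-\eta$. The constant $p_0\le1/2$ is chosen next, and $c_1\le p_0$ and $c_2\le1$ are small constants chosen afterwards. Since $N\ge d^2$, we have $q\le p\le p_0$. The function \eqref{eq:tilt} lies in $[1/2,3/2]$ and has mean one in $g$. It is thus a density, and it does not change the law of $(\zeta,\xi)$. We write $\E_0$ for expectation under the product Gaussian law.

For frequent examples, let $a^{(1)}$ have the density $w$ that equals $w_+$ on $(0,1]$ and $1-w_+$ on $[-1,0]$. We choose $w_+$ so that, under $Q_\theta$,
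\begin{equation}\label{eq:station}
\E\big[a^{(1)}\ell'(\rho a^{(1)})\big]=0 .
\end{equation}
The derivative $\ell'$ never vanishes, so the integrals of $s\ell'(\rho s)$ over $[0,1]$ and $[-1,0]$ have opposite signs. For $p=0$, the linear equation \eqref{eq:station} thus has a solution $w_+\in(0,1)$. If $p_0$ is small enough, the solution stays in a fixed compact subset of $(0,1)$ for all $p\le p_0$. Hence $w\ge c$ on $[-1,1]$, and $w$ does not depend on $\theta$.

A rare example lies outside $K$ exactly on the event $\mathcal B=\{\nu W>1\}$, where $W=e^\xi\cosh(\zeta/2)\|g\|/\sqrt m$. Let $P_\theta$ be the law obtained from $Q_\theta$ by setting $a'=0$ on $\mathcal B$. It is supported in $K$. Every moment of $W$ is bounded uniformly in $m$. Markov's inequality with a moment of high enough order, depending on $\varepsilon$, gives
\begin{equation}\label{eq:trunc}
\E_0\big[(1+W^2)1_{\mathcal B}\big]\le Cc_2N^{-4}.
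\end{equation}

\paragraph{The objective.}
Let $f_\theta$ be the risk under $P_\theta$, and let $x^0=(\rho,0)$. By \eqref{eq:station}, the first coordinate of $\nabla f_\theta(x^0)$ is zero. The event $\mathcal B$ depends on $g$ only through $\|g\|$. By rotational symmetry in $g$, it follows that $\nabla f_\theta(x^0)=(0,-G\theta)$, where
\[
G=-\frac{q\nu}{2\sqrt m}\,\E_0\Big[\ell'\big(\rho\tanh(\zeta/2)\big)\cos(\Omega\zeta-b)\;e^{\xi-\xi^2/4}\;(\theta^\top g)\sin(\theta^\top g)\,1_{\mathcal B^c}\Big]
\]
does not depend on $\theta$. Without the indicator, the expectation factorizes as $(-\eta)\cdot\sqrt{e/2}\cdot e^{-1/2}=-\eta/\sqrt2$. By \eqref{eq:trunc}, the indicator changes it by at most $Cc_2\sqrt m\,N^{-4}$. For small $c_2$ this is at most $\eta/10$, because $\eta\ge c_0/N$. Thus $G\ge cq\nu\eta/\sqrt m$.

Suppose that \eqref{eq:tilt} were replaced by $1$. The second-moment matrix of the truncated example would then be block diagonal, with lower block $\sigma^2I_m$ for some $0<\sigma^2\le Cp\nu^2/m$. The second-moment matrix of $P_\theta$ lies between $1/2$ and $3/2$ times that matrix. Since $\mu\le\ell''\le C$ on $[-1,1]$,
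\begin{align}
f_\theta(x)-f_\theta(x^0)&\ge-G\,\theta^\top x'+\tfrac\mu4\sigma^2\|x'\|^2&&\text{for }x=(x^{(1)},x')\in K,\label{eq:below}\\
f_\theta(\rho,t\theta)-f_\theta(x^0)&\le-Gt+C\sigma^2t^2&&\text{for }0\le t\le\sqrt{1-\rho^2}.\label{eq:above}
\end{align}
Let $\Gamma=\min\{G,G^2/\sigma^2\}$. Minimizing \eqref{eq:above} over $t$ gives $\min_Kf_\theta\le f_\theta(x^0)-c_3\Gamma$, where $c_3$ depends only on $\ell$ and $\rho$.

Draw $\theta$ uniformly. To bound the average error from below, we may assume that the algorithm is deterministic. Let $\bar\theta$ be the conditional mean of $\theta$ given the observations. Put $\kappa^2=\E\|\bar\theta\|^2\le1$ and $t^2=\E\|x_N'\|^2\le1$. Then $\E\,\theta^\top x_N'=\E\,\bar\theta^\top x_N'\le\kappa t$, and \eqref{eq:below} gives
\begin{equation}\label{eq:bayes}
\E\Big[f_\theta(x_N)-\min_Kf_\theta\Big]\ge c_3\Gamma-G\kappa t+\frac\mu4\sigma^2t^2\ge\big(c_3-\kappa\max\{1,1/\mu\}\big)\Gamma .
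\end{equation}
It remains to show that $\kappa$ is small.

\paragraph{Information in one query.}
Let $\theta^j$ be $\theta$ with its $j$-th sign flipped, and let $Q_\theta^y$ be the law of $a^\top y$ under $Q_\theta$. We claim that for every $y\in\rb^d$,
\begin{equation}\label{eq:info}
\sum_{j=1}^m\mathrm{KL}\big(Q_\theta^y\,\|\,Q_{\theta^j}^y\big)\le\frac{Cq^2}m\Big(1+\frac{e^{-2\omega\Omega}}p\Big)\le\frac{Cq^2}m .
\end{equation}
The second inequality follows from the choice of $p$. For the first, write $y'=\|y'\|u$ with $u$ a unit vector. Draw an independent standard Gaussian vector $g$ for frequent examples as well, and reveal $z=u^\top g$ together with the margin. This can only increase the divergences. Under $\E_0$,
\[
\E_0[\sin(\theta^\top g)\mid z]=H(\theta^\top u,z),\qquad H(r,z)=e^{-(1-r^2)/2}\sin(rz).
\]
For $|r|\le1$ we have $|H|\le1$ and $|\partial_rH|\le1+|z|$. Hence $H_j(z)=H(\theta^\top u,z)-H((\theta^j)^\top u,z)$ satisfies
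\begin{equation}\label{eq:flip}
\sum_{j=1}^m\E_0H_j(z)^2\le C\sum_{j=1}^m\frac{u_j^2}m=\frac Cm .
\end{equation}

Suppose first that $y^{(1)}\ne0$. Put $\tau=\nu\|y'\|z/(\sqrt m\,y^{(1)})$. The variable $z$ is standard Gaussian under every $\theta$. Given $z$, the normalized margin $t=a^\top y/y^{(1)}$ has density
\[
(1-p)w(t)+pU_\tau(t)+\frac q2H(\theta^\top u,z)V_\tau(t).
\]
For every $\theta$, this is at least $\frac12(w+pU_\tau)(t)$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, the $j$-th term of \eqref{eq:info} is at most
\[
\frac{q^2}2\,\E_0\bigg[H_j(z)^2\int_\rb\frac{V_\tau(t)^2}{w(t)+pU_\tau(t)}\,dt\bigg].
\]
On $[-1,1]$ we have $w\ge c$ and $|V_\tau|\le C$. Outside $[-1,1]$, Lemma~\ref{lem:hide} bounds the integrand by $Ce^{-2\omega\Omega}U_\tau/p$. The integral is thus at most $C(1+e^{-2\omega\Omega}/p)$ for every $\tau$. Together with \eqref{eq:flip}, this gives \eqref{eq:info}.

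Now suppose that $y^{(1)}=0$. The margin is then determined by the type of the example and, for a rare example, by $(\xi,z)$. Integrating out $\zeta$, this pair has density
\[
1+\frac q{2p}e^{-\Omega^2/2}\cos(b)\,e^{-\xi^2/4}H(\theta^\top u,z)\ \ge\ \frac12
\]
with respect to its law under $\E_0$. The $j$-th divergence is therefore at most $q^2p^{-1}e^{-\Omega^2}\E_0H_j(z)^2$. Since $e^{-\Omega^2}\le e^{\pi^2}e^{-2\omega\Omega}$, the bound \eqref{eq:info} holds in this case too.

\paragraph{Conclusion.}
We finish with Assouad's argument, as in \citet{Shamir13}. Let $\PP_\theta$ and $\QQ_\theta$ be the laws of all $N$ observations under $P_\theta$ and $Q_\theta$. By \eqref{eq:trunc}, their total variation distance is at most $Cc_2$. For each $j$, the quantity $\E|\sqrt m\,\bar\theta_j|$ equals the total variation distance between the laws of the observations given the two signs of $\theta_j$. We use $m\bar\theta_j^2\le|\sqrt m\,\bar\theta_j|$, the convexity of total variation, and Pinsker's inequality to get
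\[
\kappa^2\le\frac1m\sum_{j=1}^m\E_\theta\,\mathrm{TV}(\PP_\theta,\PP_{\theta^j})\le Cc_2+\bigg(\frac1{2m}\sum_{j=1}^m\E_\theta\,\mathrm{KL}(\QQ_\theta\,\|\,\QQ_{\theta^j})\bigg)^{1/2}.
\]
For a given $\theta$, the chain rule writes each of the $m$ divergences as an expectation, under the same law $\QQ_\theta$, of a sum of $N$ one-query divergences. By \eqref{eq:info}, their sum is at most $CNq^2/m$. Hence
\[
\kappa^2\le Cc_2+Cq\sqrt N/m\le C(c_1+c_2).
\]
The constant $C$ here does not depend on $c_1$ or $c_2$. For small $c_1$ and $c_2$, the bound \eqref{eq:bayes} therefore gives $\Err(d,N)\ge c_3\Gamma/2$. Finally,
\[
\Gamma\ge c\min\Big\{\frac{q\nu\eta}{\sqrt d},\ \frac{q^2\eta^2}p\Big\}\ge cN^{-\varepsilon}\min\Big\{\eta\sqrt{\frac dN},\ \eta^2\frac d{\sqrt N},\ \eta^2e^{2\omega\Omega}\frac{d^2}N\Big\},
\]
which proves the proposition. \qed

\section{Proof of Propositions~\ref{prop:logistic} and~\ref{prop:general}}\label{app:match}

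The upper bounds follow from Proposition~\ref{prop:upper}. For fixed $d$, the function $\psi_\alpha(d,N)$ is of order $N^{-(\pi+\alpha)/(2\pi)}$, because $(\pi+\alpha)(2\pi-\alpha)\ge2\pi^2$ for $\alpha\in[0,\pi]$. For the lower bounds, we estimate $|I_\rho|$ from below and apply Proposition~\ref{prop:lower}.

\subsection{Proof of Proposition~\ref{prop:logistic}}

Here $\ell'(s)=-B/(1+e^{Bs})$. Fix $\rho\in(0,1)$. The function $\ell'(\rho\tanh(\zeta/2))$ is meromorphic on $|\im\zeta|<\pi$ and stays bounded as $|\re\zeta|\to\infty$. Its poles in the upper half of the strip are simple, and they lie at $2i\arctan\big((2k+1)\pi/(\rho B)\big)$ for $k\ge0$. Call the lowest one $i\alpha_\rho$.

In the integral defining $I_\rho$, move the contour to a horizontal line between the two lowest poles. The Gaussian density has no complex zero, so the residue is non-zero, and
\[
I_\rho(\Omega)=(z_0+o(1))\,e^{-\alpha_\rho\Omega}\qquad\text{as }\Omega\to\infty,\text{ for some }z_0\ne0 .
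\]
Thus $|I_\rho(\Omega)|\ge ce^{-\alpha_\rho\Omega}$ for all $\Omega\ge\Omega_0$, where $\Omega_0$ depends only on $B$ and $\rho$.

Take $\Omega=\Omega_*+\Omega_0$. Then $\eta\ge ce^{-\alpha_\rho\Omega_*}\ge cN^{-1/4}$, so Proposition~\ref{prop:lower} applies, and we use it with $\varepsilon/2$. We have $\alpha_\rho\to\alpha$ as $\rho\to1$. By Appendix~\ref{app:freq}, for $\rho$ close enough to $1$ and $\omega$ close enough to $\pi$, the resulting bound is at least $cN^{-\varepsilon}\min\{T_0,T_1,T_2\}$, evaluated at $\Omega_*$. This equals $cN^{-\varepsilon}\psi_\alpha(d,N)$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

If $\alpha=\pi$, take $\Omega=0$. We have $I_\rho(0)\ne0$ because $\ell'$ has constant sign. Proposition~\ref{prop:lower} then gives $\Err(d,N)\ge cN^{-1-\varepsilon}$, as required.

Otherwise, fix $\alpha^+\in(\alpha,\pi)$. We claim that for some $\rho<1$ there is a sequence $\Omega_k\to\infty$ with $|I_\rho(\Omega_k)|\ge e^{-\alpha^+\Omega_k}$. Suppose not. Since $I_\rho(-\Omega)=\overline{I_\rho(\Omega)}$, we then have $I_\rho(\Omega)=O(e^{-\alpha^+|\Omega|})$ for every $\rho<1$. By Fourier inversion, $\ell'(\rho\tanh(\zeta/2))\,e^{-\zeta^2/2}$ extends holomorphically to $|\im\zeta|<\alpha^+$. Hence $\ell'$ extends to $\rho\Lambda_{\alpha^+}$. The lens is open and star-shaped about $0$, so these domains increase to $\Lambda_{\alpha^+}$ as $\rho\to1$. Thus $\ell'$, and with it $\ell$, extends to $\Lambda_{\alpha^+}$. This contradicts $\alpha^+>\alpha$.

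Now apply Proposition~\ref{prop:lower} with $\Omega=\Omega_k$ and $N=N_k=\lceil d^2e^{4\pi\Omega_k}\rceil$, for which $\eta\ge N_k^{-1/4}$. Up to a constant depending on $d$, each of the three terms in the minimum is at least $N_k^{-1+(\omega-\alpha^+)/(2\pi)}$. Therefore
\[
\limsup_{N\to\infty}\frac{\log\Err(d,N)}{\log N}\ge-1+\frac{\omega-\alpha^+}{2\pi}-\varepsilon .
\]
Letting $\omega\uparrow\pi$, $\varepsilon\downarrow0$ and $\alpha^+\downarrow\alpha$ completes the proof. \qed

\end{document}
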